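\documentclass[runningheads]{llncs}
\usepackage{xspace}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\COMP}{\textsc{Comp}\xspace}
\newcommand{\vecc}{\mathbf{c}}
\newcommand{\vecd}{\mathbf{d}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecy}{\mathbf{y}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A Pigeonhole Analysis of Online Balanced Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Online balanced graph repartitioning asks to keep $n = \ell \cdot k$ nodes in
$\ell$ clusters of exactly $k$ nodes each, while pairs of nodes request to
communicate. A request that crosses clusters costs one unit, and so does moving
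a node. Bienkowski, B\"ohm, Kouteck\'y, Rothvo\ss, Sgall and Vesel\'y proved that
the component-based algorithm \COMP is $(\ell \cdot 2^{O(k)})$-competitive,
provided that each of its remappings affects as few clusters as possible. Their
proof relies on the theory of Graver bases and on bounds for subdeterminants.

We give a short, self-contained proof of the same theorem, with a larger constant
in the exponent. It bounds the size of a remapping by counting the integer points
in a ball and applying the pigeonhole principle twice. It needs no Graver bases,
determinants, linear programming or Steinitz lemma.
\end{abstract}


\section{Introduction}

We revisit the \emph{online balanced graph repartitioning problem} of Avin et
al.~\cite{AvLoPS16}. There are $\ell$ clusters and $n = \ell \cdot k$ nodes, and
every cluster must hold exactly $k$ nodes at all times. Requests arrive one by
one, each naming two nodes that want to communicate. An algorithm is charged one
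unit if it currently keeps these nodes apart. Between requests, it may rearrange
the clusters for one unit per moved node, without knowing which requests will
follow.

The problem models a datacenter that can migrate virtual machines (nodes) between
servers (clusters) to reduce network traffic. As servers are numerous and each
hosts relatively few machines, the dependency on $\ell$ is of particular
interest. Algorithms are judged by their competitive ratio~\cite{BorEl98}, which
compares their cost to that of an optimal offline algorithm \OPT.

\subsection{Component-Based Approach}

The subject of this paper is the algorithm \COMP, also due to Avin et
al.~\cite{AvLoPS16} and described formally in Section~\ref{sec:comp}. It views the
requests of the current \emph{phase} as edges of a graph, and it never lets a
connected component of this graph be split between clusters. A request that joins
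components from two clusters therefore forces a \emph{remapping event}. Once the
components no longer fit into the clusters, \COMP forgets them and opens a new
phase.

A phase has fewer than $n$ remapping events, and \OPT cannot get through a
complete phase for free. Hence, the analysis comes down to the cost of one event.
Charging it $n$ gives the ratio $O(\ell^2 \cdot k^2)$.

\subsection{Related Work}

For $k \geq 3$, Pacut et al.~\cite{PaPaSc21} showed that every deterministic
algorithm has ratio $\Omega(\ell \cdot k)$. Bienkowski et al.~\cite{BBKRSV21}
matched this bound for constant $k$. They let \COMP minimize the number of
clusters affected by each event, and proved that this number is $2^{O(k)}$, which
gives the ratio $\ell \cdot 2^{O(k)}$. Their proof encodes a remapping as an
integer vector in the kernel of a matrix and decomposes it into sign-compatible
Graver basis elements. It bounds these elements in terms of
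subdeterminants~\cite{Onn10}, and the subdeterminants by Hadamard's inequality.
We know of no other published proof of their theorem.

Bounds of this kind are well studied in integer programming. One classical route
uses subdeterminants and decompositions in polyhedral cones, as in Cook et
al.~\cite{CoGeST86}; Lee et al.~\cite{LePaSX20} sharpened it by passing to
solutions of small support. Another route, taken by Eisenbrand and
Weismantel~\cite{EisWei20} and applied to Graver bases by Eisenbrand et
al.~\cite{EiHuKl18}, orders vectors so that their partial sums stay small and then
looks for a repeated sum. The order comes from the Steinitz lemma, whose standard
proof is an induction over vertices of a sequence of polytopes.

Other results on the online problem concern special cases or relaxations. For
$\ell = 2$, Bienkowski and Schmid~\cite{BieSch24} obtained a subquadratic ratio
using randomization. If the online clusters may exceed their capacity by a fixed
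factor $1 + \epsilon$, the algorithm of Rajaraman and Wasim~\cite{RajWas22} is
$O(n \log n)$-competitive.

\subsection{Our Contribution}

We give an elementary proof of the theorem of~\cite{BBKRSV21}, for the same
variant of \COMP and for all $\ell$ and $k$. It does not invoke any of the results
above.

Our starting point is that a small remapping need not be constructed. To show
that a large remapping is not minimal, \emph{it suffices to spare a single
cluster}. For this, it matters only which combinations of component sizes occur
in the affected clusters, and not how often each occurs. We may therefore rewrite
both the current and the target arrangement so that each uses only $O(k)$
different combinations, even though the rewritten current arrangement need not
describe the actual clusters. Then we scale both arrangements by a common factor
and round down. Their difference stays small, so in a large remapping it takes the
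same value for two factors. This repetition exhibits a cluster that can be spared.

The individual techniques are known. The rewriting step (Lemma~\ref{lem:sparse})
is the argument of Eisenbrand and Shmonin~\cite{EisShm06}; see~\cite{BBJMS23} for
versions based on $1$-norms. Following integer points along a line segment until
their image repeats is an idea used by Pottier~\cite{Pottie91}. Weighting
coordinates by component sizes, which gains a factor of $k!$, comes from the
determinant estimate of~\cite{BBKRSV21}. What we add is the single-cluster
exchange that lets these arguments replace the Graver machinery.

We have not optimized constants. We bound the number of affected clusters by
$7k \cdot 232^k$, whereas the calculation in~\cite{BBKRSV21} gives
$\e^{k + O(\sqrt{k})}$.


\section{Preliminaries}

A mapping of the $n = \ell \cdot k$ nodes to the $\ell$ clusters is \emph{valid}
if it puts $k$ nodes in every cluster. All algorithms start from the same valid
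mapping. For each request, an algorithm first pays $1$ if the two requested nodes
lie in different clusters. It may then switch to any valid mapping, paying the
number of nodes that move. A cluster is \emph{affected} by the switch if its set
of nodes changes.

We write $\ALG(I)$ for the total cost of an algorithm \ALG on a request
sequence~$I$. We call \ALG \emph{$\gamma$-competitive} if
$\ALG(I) \leq \gamma \cdot \OPT(I) + \beta$ for all $I$, where $\beta$ may depend
on $\ell$ and $k$, but not on $I$.


\section{Simpler Analysis for COMP}
\label{sec:comp}

\COMP keeps a partition of the nodes into \emph{components}, which are singletons
when a phase begins. Its mapping satisfies the \emph{component invariant}: no
component meets two clusters. On a request inside one component, \COMP does
nothing. On a request between distinct components $S_a$ and $S_b$, it replaces
them by their union. If $S_a$ and $S_b$ share a cluster, no node is moved.
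Otherwise, there are two possibilities.

\begin{itemize}
\item Some valid mapping satisfies the invariant for the new components. Then
\COMP switches to such a mapping that affects the fewest clusters, breaking ties
arbitrarily. This is a \emph{remapping event}.
\item No valid mapping does. Then this request completes the phase: \COMP keeps
its mapping and splits all components into singletons.
\end{itemize}

The following reduction is from~\cite{AvLoPS16,BBKRSV21}; we prove it for
completeness.

\begin{lemma}
\label{lem:ratio}
If no remapping event affects more than $f$ clusters, then \COMP is
$n \cdot (1 + k \cdot f)$-competitive.
\end{lemma}

\begin{proof}
\COMP pays only on requests that merge components. A phase has fewer than $n$ of
them, and each costs at most $1 + k \cdot f$.

Suppose that \OPT pays nothing during a completed phase. Then it uses one valid
mapping throughout, and this mapping separates no requested pair. It thus
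satisfies the invariant for the components formed by all requests of the phase,
but the phase ended because no such mapping exists. Hence, there are at most
$\OPT(I)$ completed phases, and
$\COMP(I) \leq n \cdot (1 + k \cdot f) \cdot (\OPT(I) + 1)$.
\qed
\end{proof}

\subsection{Describing a Remapping Event}

Fix a remapping event, and let $m$ be the number of clusters it affects. From now
on, components are those \emph{after} merging $S_a$ and $S_b$; each has at most
$k$ nodes. The \emph{profile} of a family of components is the vector
$\vecw \in \Z_{\geq 0}^k$ in which $w_i$ counts its members of size $i$. On
$\R^k$, we use the norm
\[
    \|\vecw\| = \sum_{i=1}^k i \cdot |w_i| \,,
\]
so that the norm of a profile is the number of nodes in the family.

\begin{definition}[Packing]
A \emph{configuration} is a vector $\vecc \in \Z_{\geq 0}^k$ with
$\|\vecc\| = k$. A \emph{packing} of a vector $\vecw$ is a vector $\vecx$ of
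non-negative integers, indexed by configurations, such that
$\sum_\vecc x_\vecc \cdot \vecc = \vecw$. The packing \emph{uses} $\vecc$ if
$x_\vecc > 0$.
\end{definition}

Every packing $\vecx$ of $\vecw$ satisfies $\sum_\vecc x_\vecc = \|\vecw\| / k$.
Components of equal size are interchangeable, so a family with $j \cdot k$ nodes
fits into $j$ clusters without splitting a component if and only if its profile
has a packing.

The two clusters that held $S_a$ and $S_b$ are both affected. We call the other
$m - 2$ affected clusters \emph{ordinary}. Before the event, each of them consists
of whole components, whose profile is a configuration; we call these
configurations \emph{old}.

The affected clusters jointly hold the same nodes before and after the event. Let
$\vecu$ be the profile of the components formed by these nodes. Let $\vecv$ be the
profile of those among them that lie in ordinary clusters before the event. The
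remaining ones fill the two other clusters, so
\begin{equation}
\label{eq:close}
    \|\vecv\| = (m - 2) \cdot k
    \qquad \text{and} \qquad
    \|\vecu - \vecv\| = 2k \,.
\end{equation}
The mapping after the event gives a packing of $\vecu$. The mapping before the
event gives a packing of $\vecv$ that uses only old configurations. The minimality
of $m$ enters only through the next lemma.

\begin{lemma}
\label{lem:no_old}
No packing of $\vecu$ uses an old configuration.
\end{lemma}

\begin{proof}
Suppose that a packing of $\vecu$ uses the old configuration $\vecc$ of an
ordinary cluster $C$. Removing one copy of $\vecc$ gives a packing of
$\vecu - \vecc$, which is the profile of the components held by the other $m - 1$
affected clusters before the event. We can therefore restore the invariant within
these $m - 1$ clusters and leave $C$ untouched. This contradicts the choice made
by \COMP.
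\qed
\end{proof}

\subsection{Using the Pigeonhole Principle}

Both applications of the pigeonhole principle rest on the same count.

\begin{lemma}
\label{lem:count}
For any $r \geq 0$, at most $(16r + 8)^k$ vectors $\vecw \in \Z^k$ satisfy
$\|\vecw\| \leq r \cdot k^2$.
\end{lemma}

\begin{proof}
The unit cubes centered at these vectors have disjoint interiors. As
$\sum_{i=1}^k i/2 \leq k^2/2$, they lie in the $\|\cdot\|$-ball of radius
$R = (r + 1/2) \cdot k^2$. This ball arises from the usual $1$-norm ball of
radius $R$, whose volume is $(2R)^k / k!$, by shrinking the $i$-th axis by a factor
of $i$ for every $i$. Since $k! \geq (k/\e)^k$ and $\e^2 < 8$, its volume is
\[
    \frac{(2R)^k}{(k!)^2} \leq \bigl((2r + 1) \cdot \e^2\bigr)^k
    \leq (16r + 8)^k \,,
\]
which bounds the number of cubes.
\qed
\end{proof}

We first show that a few configurations always suffice, by the argument
of~\cite{EisShm06}.

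\begin{lemma}
\label{lem:sparse}
If $\vecx$ is a packing of $\vecw$, then $\vecw$ has a packing that uses fewer
than $7k$ configurations, all of which are used by $\vecx$.
\end{lemma}

\begin{proof}
Suppose that $\vecx$ uses at least $7k$ configurations, and fix $7k$ of them. They
have $128^k$ subsets, and the sum of each subset has norm at most $7k^2$. By
Lemma~\ref{lem:count}, these sums take at most $120^k$ values, so two distinct
subsets $P$ and $Q$ have the same sum. After deleting their common elements, we
may assume that they are disjoint and that $P \neq \emptyset$.

Let $\lambda = \min_{\vecc \in P} x_\vecc$. Decrease $x_\vecc$ by $\lambda$ for
all $\vecc \in P$, and increase it by $\lambda$ for all $\vecc \in Q$. The result
is a packing of $\vecw$ that uses a proper subset of the configurations used
before. Repeating this step proves the lemma.
\qed
\end{proof}

We now compare such packings of $\vecu$ and $\vecv$.

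\begin{lemma}
\label{lem:main}
A remapping event of \COMP affects $m \leq 7k \cdot 232^k$ clusters.
\end{lemma}

\begin{proof}
We may assume that $m > 2$. By Lemma~\ref{lem:sparse}, there are a packing $\vecx$
of $\vecv$ and a packing $\vecy$ of $\vecu$, each using at most $7k - 1$
configurations, such that $\vecx$ uses only old ones. Let
$M = x_{\vecc^*} \geq 1$ be the largest entry of $\vecx$. Then $\vecc^*$ is old,
and $m - 2 = \sum_\vecc x_\vecc \leq (7k - 1) \cdot M$.

For $t = 0, 1, \dots, M$, we scale both packings by $t/M$, round every entry down,
and record the difference:
\[
    \vecx^t = \left\lfloor \frac{t}{M} \cdot \vecx \right\rfloor , \qquad
    \vecy^t = \left\lfloor \frac{t}{M} \cdot \vecy \right\rfloor , \qquad
    \vecd^t = \sum_\vecc \, (y^t_\vecc - x^t_\vecc) \cdot \vecc \,\in\, \Z^k .
\]
Without rounding, $\vecd^t$ would equal $(t/M) \cdot (\vecu - \vecv)$, whose norm
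is at most $2k$ by~\eqref{eq:close}. Rounding changes at most $14k - 2$ entries,
and each change shifts $\vecd^t$ by a vector of norm less than $k$. Thus,
$\|\vecd^t\| \leq 14k^2$.

We claim that $\vecd^0, \dots, \vecd^M$ are distinct. Suppose that
$\vecd^s = \vecd^t$ for some $s < t$, and let
\[
    \vecz = (\vecy - \vecy^t) + \vecy^s + (\vecx^t - \vecx^s) \,.
\]
Each of the three summands is a non-negative integer vector, and
\[
    \sum_\vecc z_\vecc \cdot \vecc = \vecu - \vecd^t + \vecd^s = \vecu \,,
\]
so $\vecz$ is a packing of $\vecu$. It uses the old configuration $\vecc^*$,
because $z_{\vecc^*} \geq x^t_{\vecc^*} - x^s_{\vecc^*} = t - s > 0$. This
contradicts Lemma~\ref{lem:no_old} and proves the claim.

Lemma~\ref{lem:count} with $r = 14$ now gives $M + 1 \leq 232^k$. Hence,
$m \leq (7k - 1) \cdot M + 2 \leq 7k \cdot (M + 1) \leq 7k \cdot 232^k$.
\qed
\end{proof}

\subsection{Competitive Ratio}

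By Lemma~\ref{lem:main}, we may apply Lemma~\ref{lem:ratio} with
$f = 7k \cdot 232^k$. The resulting ratio is
$\ell \cdot k \cdot (1 + 7k^2 \cdot 232^k) = \ell \cdot 2^{O(k)}$, which proves the
theorem of Bienkowski et al.~\cite{BBKRSV21}.

\begin{theorem}
If \COMP resolves every remapping event by affecting as few clusters as possible,
then it is $(\ell \cdot 2^{O(k)})$-competitive.
\end{theorem}


\end{document}
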